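\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\Os}{O^{*}}

\title{Exact rates of convergence for the sample autocovariance of a continuous-time moving average process with long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The sample autocovariance of a L\'evy-driven moving average with long memory can have a Rosenblatt or a stable limit. We find the second term of the distribution function in these limit theorems, and with it the exact rate of convergence. No Cram\'er condition is imposed. We also extend the theorem of Spangenberg \cite{Sp} for regularly varying noise to asymmetric noise, to noise with a Gaussian part, and to the boundary between the two limits.
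\end{abstract}

\section{Introduction}
Let $(L_t)_{t\in\R}$ be a centred L\'evy process with L\'evy measure $\nu$ and $\Var(L_1)=\sigma^2\in(0,\infty)$. Let $f$ be bounded, measurable and zero on $(-\infty,0]$, and let $f(t)\sim C_dt^{d-1}$ at infinity, where $0<d<\frac12$ and $C_d>0$. Rescaling allows us to take $\sigma=C_d=1$. We study
\[X_t:=\int_\R f(t-s)\,dL_s,\qquad \hat\gamma_N(h):=\frac1N\sum_{t=1}^NX_tX_{t+h}.\]
The statistic $\hat\gamma_N(h)$ estimates $\gamma(h)=\int f(s)f(s+h)\,ds$. By dominated convergence, $\gamma(h)\sim B_dh^{2d-1}$ with $B_d:=\int_0^\infty s^{d-1}(1+s)^{d-1}ds$.

Spangenberg \cite{Sp} carried the discrete-time results of Horv\'ath and Kokoszka \cite{HK} over to this model. If $\E[L_1^4]<\infty$ and $d>\frac14$, the limit of $N^{1-2d}(\hat\gamma_N(h)-\gamma(h))$ is the Rosenblatt variable
\[U:=2\int_{x_1<x_2}\Big[\int_0^1(v-x_1)_+^{d-1}(v-x_2)_+^{d-1}\,dv\Big]W(dx_1)W(dx_2),\]
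with $W$ a standard Brownian motion. If $L_1$ is regularly varying with index $\alpha\in(2,4)$, the limit is $U$ for $d>1/\alpha$ and, with another normalisation, $\alpha/2$-stable for $d<1/\alpha$. This second theorem is stated for symmetric $L$ without Gaussian part. Its stable case has an additional approximation condition on $f$, and $d=1/\alpha$ is left open in general. Later, Drapatz \cite{Dr} treated $\alpha<2$, and more general quadratic forms were studied in \cite{BGT,NP}.

The rates of convergence to $U$ that we know from the literature concern functionals of Gaussian processes. For fractional Gaussian noise, Breton and Nourdin \cite{BN} obtained the upper bound $N^{1/4-d}$ in total variation, and Zintout \cite{Zi} sharpened the inequality on which this bound rests. Upper bounds in the Kolmogorov distance are given in \cite{ALO,ALOV}. We know of no rate in either theorem of \cite{Sp} when $L$ has jumps.

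We prove second order expansions in both theorems. They give the following orders for the Kolmogorov distance to the limit.
\begin{center}
\begin{tabular}{lll}
Case & Limit & Order\\ \hline
$\E[L_1^4]<\infty$, $d>1/4$ & Rosenblatt & $N^{1-4d}$\\
$2<\alpha<4$, $d>1/\alpha$ & Rosenblatt & $N\,\PP[|L_1|>N^d]$\\
$2<\alpha<4$, $d<1/\alpha$ & stable & $N^{2d-1}+N^{\max(1,4d)-4/\alpha}$
\end{tabular}
\end{center}
The very last term has an extra factor $\log N$ if $d=\frac14$. The orders are exact apart from degenerate cases, which we identify. The third line needs a second order condition on the tail of $\nu$, but nothing further on $f$. The first two lines need
\begin{equation}\label{C}
\gamma(j)=B_dj^{2d-1}(1+O(j^{-\rho}))\quad\text{as the integer }j\to\infty
\end{equation}
for a suitable $\rho>0$. This holds for FICARMA processes and fractional L\'evy noise, and it cannot be omitted.

For Brownian $L$ the problem reduces to a computation with traces, so the main work concerns the jumps. We factorise the characteristic function, up to a small error, into the one for Brownian noise, the one of the squared jumps, and an explicit interaction term. For this we use a continuous form of Lindeberg's method; compare the interpolation and covariance identities in \cite{HPS}. Large frequencies are controlled by the symmetrisation method of G\"otze \cite{Go}, see also \cite{BG}, and in the stable case by a separate argument with large jumps. Section 2 contains the general tools and the case of finite fourth moments. Section 3 treats regularly varying tails. Section 4 discusses (\ref{C}) and the boundary cases.

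We close with some notation. Fix $H\in\mathbb N_0$ and real weights $w_0,\dots,w_H$ with sum $1$; a single lag is a special case. Put
\[S_N:=N\sum_{h=0}^Hw_h(\hat\gamma_N(h)-\gamma(h)),\qquad
\tilde\gamma(j):=\sum_{h=0}^Hw_h\frac{\gamma(j+h)+\gamma(j-h)}2,\]
\[G_h(s):=\sum_{j\in\mathbb Z}f(j+s)f(j+h+s),\qquad G:=\sum_{h=0}^Hw_hG_h.\]
The function $G$ is bounded, has period $1$, and $\int_0^1G=\tilde\gamma(0)$. We write $V_N$ for the variance that $S_N$ has when $L$ is a Brownian motion, and $v_N:=N\sum_{j=1}^Nj^{4d-2}$. Thus $v_N$ is of order $N$, $N\log N$ or $N^{4d}$ according as $d<\frac14$, $d=\frac14$ or $d>\frac14$, and always $v_N\ge\max(N,N^{4d})$.

The pairing $\langle g_1,g_2\rangle:=\int g_1g_2$ is bilinear, and $L(g):=\int g\,dL$. The letters $C,c$ denote positive constants that may change, and estimates are meant for large $N$. A quantity depending on $N$ and $\theta\in\R$ is $\Os(r_N)$ if its modulus is at most $C(1+|\theta|)^Cr_N$. Correction terms are written as
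\[\I[\psi](x):=\frac1{2\pi}\int_\R e^{-i\theta x}\frac{\psi(\theta)}{-i\theta}\,d\theta .\]
For continuous $\psi$ with $\psi(\theta)/\theta$ integrable, $\I[\psi]$ vanishes identically only if $\psi$ does.

\section{Expansion for finite fourth moments}
For $d>\frac14$ let $\varphi_U$ be the characteristic function of $U$, and let $K$ be the operator on $L^2[0,1]$ with kernel $B_d|x-y|^{2d-1}$. Put $e_d(x):=x^d/d$ on $[0,1]$ and $\kappa_j:=\int x^j\nu(dx)$.

\begin{theorem}\label{T1}
Assume $\E[L_1^4]<\infty$, $d\in(\frac14,\frac12)$ and (\ref{C}) for some $\rho>4d-1$. With Riemann's function $\zeta$, define
\[\Delta_0:=2\tilde\gamma(0)^2+4\sum_{j\ge1}\big(\tilde\gamma(j)^2-B_d^2j^{4d-2}\big)+4B_d^2\zeta(2-4d)\]
and $\Delta:=\Delta_0+\kappa_4\int_0^1G^2$. Then, uniformly in $x\in\R$,
\[\PP[N^{-2d}S_N\le x]=\PP[U\le x]+N^{1-4d}\,\I[\psi_0\varphi_U](x)+o(N^{1-4d}),\]
where
\[\psi_0(\theta):=-\frac{\Delta}2\theta^2+(i\theta)^3\kappa_3^2\,\tilde\gamma(0)^2\,\big\langle e_d,(I-2i\theta K)^{-1}e_d\big\rangle.\]
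In particular, the Kolmogorov distance between $N^{-2d}S_N$ and $U$ has the exact order $N^{1-4d}$ unless $\Delta=\kappa_3\tilde\gamma(0)=0$.
\end{theorem}

The proof needs five lemmas. Since Section 3 uses them as well, they assume only the setting of the introduction and what is stated in them.

Put $n:=N+H$, $X:=(X_1,\dots,X_n)^T$, $f_t:=f(t-\cdot)$ and $\ff:=(f_1,\dots,f_n)^T$. Then $S_N=X^TAX-\E[X^TAX]$ for a symmetric matrix $A$ with bounded entries and bandwidth $H$. For $H<t\le N$ we have $A_{tt}=w_0$ and $A_{t,t\pm h}=w_h/2$, $1\le h\le H$. Let $\Sigma$ be the covariance matrix of $X$, and define
\[k(s,r):=\ff(s)^TA\,\ff(r),\qquad q(s):=k(s,s),\qquad Y_s:=L(k(s,\cdot))=\ff(s)^TAX.\]
We also regard $k$ as a self-adjoint operator of finite rank on $L^2(\R)$. Its non-zero eigenvalues $\lambda_j$ are those of $\Sigma A$, and $V_N=2\sum\lambda_j^2$. Put
\[y(s):=(v_N/N)^{1/2}(1+|s|/N)^{d-1},\qquad\text{so that}\quad \|y\|_2^2\le Cv_N.\]
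For a bounded function $g$ with period $1$, let $g^{[N]}(s):=g(-s)1_{[0,N]}(s)$. A vector $\xi\in\mathbb C^n$ is identified with the step function $x\mapsto\xi_{\lceil Nx\rceil}$. Such step functions, $e_d$ and $K$ are extended by zero to $[0,2]$.

\begin{lemma}\label{kernel}
\begin{enumerate}
\item[(i)] $|k(s,r)|\le C(1+|s-r|)^{2d-1}$, the operator norm satisfies $\|k\|\le CN^{2d}$, and $\|k(s,\cdot)\|_2+\|k(s,\cdot)\|_\infty\le Cy(s)$.
\item[(ii)] $V_N=2\sum_{|j|<N}(N-|j|)\tilde\gamma(j)^2+O(v_N/N)$, and $V_N\asymp v_N$.
\item[(iii)] $\|q-G^{[N]}\|_1\le CN^{2d}$. Moreover $q(s)=0$ for $s>N$, $|q(s)|\le C(1+|s|)^{2d-1}$ for $s<0$, and $q(N-x)=G(x)-\bar q(x)$ for $0\le x\le N$. Here $\bar q$ is bounded, does not depend on $N$, and $\bar q(x)\sim x^{2d-1}/(1-2d)$.
\item[(iv)] If $\xi_t:=\langle f_t,g^{[N]}\rangle$, then both $N^{-d}\xi$ and $N^{-d}A\xi$ converge in $L^2[0,2]$ to $(\int_0^1g)\,e_d$.
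\end{enumerate}
\end{lemma}
\begin{proof}
(i) The $t$-th entries of $\ff(s)$ and $A\ff(s)$ are $O((1+|t-s|)^{d-1})$, and
\begin{equation}\label{conv}
\sum_{t\in\mathbb Z}(1+|t-s|)^{d-1}(1+|t-r|)^{d-1}\le C(1+|s-r|)^{2d-1}.
\end{equation}
This gives the first bound. The second follows from $\|A\|\le C$ and $\|\Sigma\|\le\sum_{|j|<n}|\gamma(j)|$. By (\ref{conv}),
\[\|k(s,\cdot)\|_2^2=(A\ff(s))^T\Sigma A\ff(s)\le C\sum_{|j|<n}(1+|j|)^{4d-2}\le Cv_N/N.\]
As $k(s,\cdot)=0$ for $s\ge n$, the third bound holds for $s\ge-N$. For $s<-N$ the entries of $A\ff(s)$ are $O(|s|^{d-1})$. Hence $\|k(s,\cdot)\|_2\le C|s|^{d-1}N^{d+1/2}$ and $\|k(s,\cdot)\|_\infty\le C|s|^{d-1}N^d$, which suffices.

(ii) We have $(\Sigma A)_{ij}=\tilde\gamma(i-j)$ for $H<j\le N$, and $|(\Sigma A)_{ij}|\le C(1+|i-j|)^{2d-1}$ for all $i,j$. Insert this in $V_N=2\tr(\Sigma A)^2$ and use $\tilde\gamma(j)\sim B_d|j|^{2d-1}$.

(iii) We have $q(s)=\sum_hw_h\sum_{t=1}^Nf(t-s)f(t+h-s)$. For $s<0$ this is bounded by $C\sum_{t=1}^N(t-s)^{2d-2}$. On $[0,N]$ the stated formula holds with $\bar q(x)=\sum_hw_h\sum_{j\ge1}f(x+j)f(x+j+h)$. The assertions follow.

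(iv) For $t\le N$ we have $\xi_t=\int_0^tf(r)g(r)\,dr=(\int_0^1g+o(1))t^d/d$ as $t\to\infty$. Also $|\xi_t|\le CN^d$ for all $t\le n$. The rows $H<t\le N$ of $A$ sum to $1$, so bounded convergence applies.
\end{proof}

Let $\varphi(u):=\E[e^{iuS_N}]$, and let
\[\varphi_W(u):=\prod_j(1-2iu\lambda_j)^{-1/2}e^{-iu\lambda_j}\]
be the same function for Brownian noise. The jumps enter through
\[\Lambda(z):=\int(e^{izx^2}-1-izx^2)\,\nu(dx),\qquad\Upsilon(z):=\int x(e^{izx^2}-1)\,\nu(dx).\]
With $m(s):=\Upsilon(uq(s))$ and $R:=(I-2iuk)^{-1}$ we set
\[\lambda(u):=\int_\R\Lambda(uq(s))\,ds,\qquad J(u):=iu\langle m,kRm\rangle.\]
Note that $\operatorname{Re}\lambda\le0$ and $\|R\|\le1$. The next lemma is the factorisation.

\begin{lemma}\label{factor}
Let $\E|L_1|^p<\infty$ for some $p\in(2,4]$ and put $p':=\min(p,3)$. Let $b=b_N\le N$ satisfy $v_N\le Cb^2$ and $N\le Cb^{p-1}$. Define
\[\eta_N:=v_Nb^{-1-p/2},\qquad\eta_N':=N^{1+2d}b^{-p'}.\]
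Then, for $u=\theta/b$, we have $J(u)=\theta\,\Os(\eta'_N)$ and
\[\varphi(u)=\varphi_W(u)\,e^{\lambda(u)}\,(1+J(u))+\theta\,\Os\big(\eta_N+(\eta_N')^2\big).\]
\end{lemma}
\begin{proof}
1. Put $\delta:=v_N^{1/2}/b$ and $\mu:=N^{1/2}b^{(1-p')/2}$. Both are bounded, and $\eta_N=\delta^2b^{1-p/2}$. We repeatedly use
\begin{equation}\label{sizes}
\begin{gathered}
\|uy\|_2+|u|\,\|k\|\le C|\theta|\delta,\qquad\|uy\|_\infty\le C|\theta|N^{-1/2},\\
\max(N^{1-p/2},b^{-1})\le b^{1-p/2}.
\end{gathered}
\end{equation}
Since $|\Upsilon(z)|\le C|z|^{(p'-1)/2}$, $|q|\le C$ and $\|q\|_1\le CN$, we get $\|m\|_2=\Os(\mu)$. This proves the bound on $J$, because $\eta_N'=N^{2d}b^{-1}\mu^2$. It also shows that $\eta'_N\le C$.

For $\tau\in[0,1]$, let $\E_\tau$ refer to the centred L\'evy process with variance $1$ and L\'evy measure $\tau\nu$. Kunita's inequality \cite[Theorem 4.4.23]{Ap} gives $\E_\tau|L(g)|^p\le C(\|g\|_2^p+\|g\|_p^p)$ uniformly in $\tau$. By Lemma \ref{kernel}(i),
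\begin{equation}\label{mom}
\E_\tau|Y_s|^p\le Cy(s)^p.
\end{equation}

2. For a function $\Xi$ of $X$ put
\[\partial_s\Xi:=\ff(s)^T\nabla\Xi(X),\qquad D_{s,x}\Xi:=\Xi(X+x\ff(s))-\Xi(X)-x\,\partial_s\Xi.\]
For $g$ in the complex span $\mathcal H$ of $f_1,\dots,f_n$ we use the identities
\begin{align}
\frac{d}{d\tau}\E_\tau[\Xi]&=\iint\E_\tau\Big[D_{s,x}\Xi-\frac{x^2}2\partial_s^2\Xi\Big]\,\nu(dx)\,ds,\label{id1}\\
\E_\tau[\Xi\,L(g)]&=\int g(s)\,\E_\tau\Big[\partial_s\Xi+\tau\int x\,D_{s,x}\Xi\;\nu(dx)\Big]\,ds,\label{id2}
\end{align}
the first in integrated form. For $\Xi=e^{i\xi^TX}$ they follow by differentiating the L\'evy--Khintchine formula. Fourier inversion gives them for Schwartz functions.

We need both identities for $F:=e^{iuS_N}$, and (\ref{id2}) also for $FY_r^2$ if $p>3$. To obtain these cases, multiply by $e^{-\varepsilon|X|^2}$ and let $\varepsilon\to0$. With $z=x\ff(s)$, the integrand in (\ref{id1}) is then at most $C|z|^2(1+|X|^2)$. The increment $\Xi(X+z)-\Xi(X)$ is at most $C|z|(1+|X|)$ for $F$ and at most $C(|z|+|z|^2)(1+|X|^3)$ for $FY_r^2$. These constants depend on $N$ and $u$ but not on $\varepsilon\le1$, so dominated convergence applies.

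Write $a:=ux^2q(s)$ and $\omega:=2uxY_s$. Then $F(X+x\ff(s))=Fe^{i(a+\omega)}$. The function $\Phi(\tau):=e^{(1-\tau)\lambda}\E_\tau[F]$ satisfies $|\Phi|\le1$, $\Phi(0)=\varphi_We^\lambda$ and $\Phi(1)=\varphi$. By (\ref{id1}), $\Phi'=e^{(1-\tau)\lambda}(I_1+I_2+I_3)$ with
\begin{align*}
I_1&:=\iint\E_\tau[F(e^{ia}-1)i\omega]\,\nu(dx)\,ds=2iu\,\E_\tau[F\,L(km)],\\
I_2&:=\iint\E_\tau[F(e^{ia}-1)(e^{i\omega}-1-i\omega)]\,\nu(dx)\,ds,\\
I_3&:=\iint\E_\tau[F(e^{i\omega}-1-i\omega+\omega^2/2)]\,\nu(dx)\,ds.
\end{align*}
From $|e^{ia}-1|\le2|a|^{p/2-1}$ we obtain $|I_2|\le C|u|^{p/2-1}\|uy\|_2^2=|\theta|\,\Os(\eta_N)$.

3. Apply (\ref{id2}) to $\Xi=FQ$, with $Q=1$ or $Q=Y_r^2$, and to $Rg\in\mathcal H$. We have $\int Rg(s)\,\partial_sF\,ds=2iuF\,L(kRg)$ and $Rg-2iukRg=g$. Therefore
\begin{equation}\label{ibp}
\E_\tau[FQ\,L(g)]=\int Rg(s)\,\E_\tau\Big[F\,\partial_sQ+\tau\int x\,D_{s,x}(FQ)\,\nu(dx)\Big]\,ds.
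\end{equation}
Now
\[D_{s,x}F=F\big[(e^{ia}-1)+(e^{ia}-1)(e^{i\omega}-1)+(e^{i\omega}-1-i\omega)\big].\]
The last two summands are at most $C(|a|^{p/2-1}|\omega|+|\omega|^{p'-1})$. Integrated against $|x|\nu(dx)$, their expectation is at most $C|uy(s)|(|u|^{p/2-1}+|uy(s)|^{p'-2})$. So (\ref{ibp}) with $Q=1$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{lin}
\E_\tau[F\,L(g)]=\tau\langle Rg,m\rangle\,\E_\tau[F]+\|g\|_2\,\delta\,\Os\big(b^{1-p/2}+N^{1-p'/2}\big).
\end{equation}
Take $g=km$, for which $|u|\,\|g\|_2=|\theta|\,\Os(\delta\mu)$. We have $\mu N^{1-p'/2}\le Cb^{1-p/2}$: for $p\le3$ use $\mu\le C$, and for $p>3$ the left side equals $1/b$. Hence
\[I_1=2\tau J\,\E_\tau[F]+\theta\,\Os(\eta_N).\]

4. If $p\le3$, then $|I_3|\le C\int|uy|^p=|\theta|\,\Os(\eta_N)$ by (\ref{mom}) and (\ref{sizes}). If $p>3$, the same bound holds after subtracting $\frac16(2iu)^3\kappa_3\int\E_\tau[FY_r^3]\,dr$. To estimate this term, use (\ref{ibp}) with $Q=Y_r^2$ and $g=k(r,\cdot)$. Here $\partial_sQ=2g(s)Y_r$ and
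\begin{multline*}
D_{s,x}(FQ)=F\big[Y_r^2(e^{i(a+\omega)}-1-i\omega)\\
+2xg(s)Y_r(e^{i(a+\omega)}-1)+x^2g(s)^2e^{i(a+\omega)}\big].
\end{multline*}
We have $|e^{i(a+\omega)}-1-i\omega|\le|a|+C|\omega|^{p-2}$ and $|e^{i(a+\omega)}-1|\le2|a|^{p/2-1}+|\omega|$. By H\"older's inequality and (\ref{mom}), $\int|x|\,\E_\tau|D_{s,x}(FQ)|\,\nu(dx)$ is at most a constant times
\[y(r)^2\big(|uq(s)|+|uy(s)|^{p-2}\big)+y(r)|g(s)|\big(|u|^{p/2-1}+|uy(s)|\big)+g(s)^2.\]
Integrate against $|Rg(s)|$, using $\|Rg\|_2\le\|g\|_2\le Cy(r)$ and $|g|\le C$. Bound the remaining term $2\langle Rg,g\rangle\E_\tau[FY_r]$ by (\ref{lin}). The result is
\[\E_\tau[FY_r^3]=y(r)^3\,\Os\big(N^{1/2}b^{-1}+N^{(3-p)/2}+b^{1-p/2}+N^{-1/2}\big)+O(y(r)^2).\]
By (\ref{sizes}), $u\,\E_\tau[FY_r^3]=y(r)^2\,\Os(b^{1-p/2})$. So $I_3=\theta\,\Os(\eta_N)$ for $p>3$ as well.

5. We have shown that $\Phi'(\tau)=2\tau J\Phi(\tau)+\theta\,\Os(\eta_N)$ uniformly in $\tau$. This first gives $\Phi(\tau)=\Phi(0)+\Os(\eta'_N+\eta_N)$. Inserting this on the right and integrating over $[0,1]$ proves the lemma.
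\end{proof}

We turn to the factor $\varphi_W$. The kernel of the double integral $U$ defines an operator $T^*T$ with $TT^*=K$, where $Tg(v):=\int(v-x)_+^{d-1}g(x)\,dx$ for $v\in[0,1]$. Thus $\varphi_U$ is given by the same product as $\varphi_W$, taken over the eigenvalues of $K$. The eigenfunctions of $K$ with non-zero eigenvalue are bounded, while the kernel of $K$ is not. Hence $K$ has infinite rank, and $\varphi_U$ decays faster than any power.

\begin{lemma}\label{gauss}
Let $d>\frac14$ and $u=\theta N^{-2d}$. Then $\varphi_W(u)\to\varphi_U(\theta)$ and
\begin{equation}\label{res}
N^{-1-2d}\langle G^{[N]},kRG^{[N]}\rangle\to\tilde\gamma(0)^2\langle e_d,(I-2i\theta K)^{-1}e_d\rangle.
\end{equation}
If (\ref{C}) holds with $\rho<2d$, then
\[\log\varphi_W(u)-\log\varphi_U(\theta)=-\frac{\theta^2}2\big(N^{-4d}V_N-\Var U\big)+\theta^3\,\Os(N^{-\rho}).\]
Here $N^{-4d}V_N-\Var U$ equals $N^{1-4d}(\Delta_0+o(1))$ if $\rho>4d-1$, and it is $O(N^{-\rho})$ if $\rho<4d-1$.
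\end{lemma}
\begin{proof}
Let $P$ be the operator on $L^2[0,2]$ with kernel $N^{1-2d}(\Sigma A)_{\lceil Nx\rceil,\lceil Ny\rceil}$ on $(0,n/N]^2$ and zero elsewhere. It acts as $N^{-2d}\Sigma A$ on step functions and vanishes on their orthogonal complement. Its kernel is bounded by $C|x-y|^{2d-1}$ and converges to that of $K$ almost everywhere. So $E:=P-K$ tends to zero in $L^2([0,2]^2)$. Under (\ref{C}) we have $|E(x,y)|\le CN^{-\rho}|x-y|^{2d-1-\rho}$ outside boundary strips of width $H/N$. The strips contribute $O(1/N)$ to $\iint|E|$, so that $\iint|E|=O(N^{-\rho})$.

Put $z:=2i\theta$, $R_P:=(I-zP)^{-1}$ and $R_K:=(I-zK)^{-1}$. Then $\|R_K\|\le1$, and $\|R_P\|\le1+C|\theta|$ because
\[(I-2iu\Sigma A)^{-1}=I+2iu\,\Sigma^{1/2}(I-2iu\,\Sigma^{1/2}A\Sigma^{1/2})^{-1}\Sigma^{1/2}A.\]
Hence $R_P-R_K=zR_KER_P\to0$. With $\xi_t=\langle f_t,G^{[N]}\rangle$ we have
\[\langle G^{[N]},kRG^{[N]}\rangle=(A\xi)^T(I-2iu\Sigma A)^{-1}\xi,\]
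so (\ref{res}) follows from Lemma \ref{kernel}(iv).

Differentiating the product formula gives
\[2\frac{d}{dz}\log\varphi_W=z\tr P^2+z^2\tr(P^3R_P),\]
and likewise for $\varphi_U$ and $K$. We have $P^3R_P-K^3R_K=EP^2R_P+KEPR_P+K^2R_KER_P$. Since $R_P=I+zPR_P$, the trace of this operator equals
\[\tr\Big(E\big[PR_PP+PR_PK+KR_KK+zP(R_PKR_K)K\big]\Big).\]
The rows and columns of the kernels $P$ and $K$ are bounded in $L^2$. Each of the four operators in brackets therefore has a kernel that is uniformly $\Os(1)$, and the trace is $\Os(\iint|E|)$. Since $2\tr P^2=N^{-4d}V_N$ and $2\tr K^2=\Var U$, integration in $z$ proves the assertions on $\varphi_W$.

Finally, $\Var U=B_d^2/(d(4d-1))$ and
\[\sum_{j=1}^N(N-j)j^{4d-2}=\frac{N^{4d}}{4d(4d-1)}+N\zeta(2-4d)+o(N).\]
The assertions on $V_N$ follow from Lemma \ref{kernel}(ii), because $\tilde\gamma(j)^2-B_d^2j^{4d-2}=O(j^{4d-2-\rho})$.
\end{proof}

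The following lemma replaces Cram\'er's condition.

\begin{lemma}\label{high}
For all $\varepsilon>0$ and $l>0$ we have $\varphi(u)=O(N^{-l})$, uniformly in $N^\varepsilon v_N^{-1/2}\le|u|\le N^{-\varepsilon}$.
\end{lemma}
\begin{proof}
1. We first prove the bound for $\varphi_W$ and all $|u|\ge N^\varepsilon v_N^{-1/2}$. We have $-4\log|\varphi_W(u)|=\sum_j\log(1+4u^2\lambda_j^2)$, which increases with $|u|$.

If $d>\frac14$, the convex functions $t\mapsto-\log|\varphi_W(e^tN^{-2d})|$ converge pointwise to $-\log|\varphi_U(e^t)|$, whose slope tends to infinity. Hence $|\varphi_W(\theta N^{-2d})|\le C_j|\theta|^{-j}$ for every $j$ and $N\ge N_j$, which suffices.

If $d\le\frac14$, put $t_N:=v_NN^{-4d}$, so that $t_N\ge c\log N$. Since $\lambda_j^2\le CN^{4d}$ and $\sum\lambda_j^2\ge cv_N$, concavity bounds the sum from below by $ct_N\log(1+cN^{2\varepsilon}/t_N)$. This is at least $c(\log N)^2$.

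2. Let $\sigma_0^2$ be the Gaussian variance of $L$. Choose $x_0$ such that
\[\Psi(z):=\frac{\sigma_0^2z^2}2+\int_{|x|\le x_0}(1-\cos zx)\,\nu(dx)\]
is not identically zero. There is $c_0>0$ with $\Psi(z)\ge c_0z^2-C_jz^{2j}$ for all $z$ and all integers $j\ge2$. As $e^{-x}$ is $1$-Lipschitz on $[0,\infty)$, we get, for real $g$ and $\tau\le1$,
\begin{equation}\label{lip}
\exp\Big(-\tau\int\Psi(g(s))\,ds\Big)\le e^{-c_0\tau\|g\|_2^2}+C_j\int g^{2j}.
\end{equation}

Let $\tau:=\min(\frac12,N^{1-\varepsilon}u^{-2}v_N^{-1})$. Write $L=L'+L''+L'''$ with independent centred L\'evy processes, where $L'$ and $L''$ each have Gaussian variance $\tau\sigma_0^2$ and L\'evy measure $\tau\nu|_{[-x_0,x_0]}$. Let $\tilde L$ be the difference of $L''$ and an independent copy of it, and put $\tilde Y_s:=\tilde L(k(s,\cdot))$.

We have $|\varphi(u)|^2\le\E\,|\E[e^{iuS_N}\mid L',L''']|^2$. Write out the square by means of the copy of $L''$. The resulting phase depends on $L'$ only through the summand $2uL'(\tilde Y)$. Integrating over $L'$ first, we find
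\[|\varphi(u)|^2\le\E\exp\Big(-\tau\int\Psi(2u\tilde Y_s)\,ds\Big).\]
The kernel $k$ and the jumps of $\tilde L$ are bounded, so each cumulant of $\tilde Y_s$ is $O(\tau y(s)^2)$. Thus
\[\int\E(u\tilde Y_s)^{2j}\,ds\le Cu^{2j}\int\big(\tau y^2+(\tau y^2)^j\big)\le Cv_NN^{-\varepsilon(j-1)},\]
which is $O(N^{-2l})$ for large $j$. With $t^2:=8c_0\tau u^2$, (\ref{lip}) gives
\[|\varphi(u)|^2\le\E\exp(-t^2\|\tilde Y\|_2^2/2)+O(N^{-2l}).\]

Let $W$ be an independent Brownian motion and $Y^W_s:=W(k(s,\cdot))$. Since $W(\tilde Y)=\tilde L(Y^W)$, the last expectation equals
\[\E\,e^{itW(\tilde Y)}=\E\exp\Big(-2\tau\int\Psi(tY^W_s)\,ds\Big).\]
Apply (\ref{lip}) again, now with $\E(tY_s^W)^{2j}\le C(\tau u^2y(s)^2)^j$. We obtain
\[|\varphi(u)|^2\le\prod_j(1+32c_0^2\tau^2u^2\lambda_j^2)^{-1/2}+O(N^{-2l})=|\varphi_W(c\tau u)|^2+O(N^{-2l}).\]
Finally, $c\tau|u|\ge c\min(|u|/2,N/v_N)\ge N^{\varepsilon'}v_N^{-1/2}$ for some $\varepsilon'>0$. So step 1 applies.
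\end{proof}

\begin{lemma}\label{invert}
Let $p$ and $b$ be as in Lemma \ref{factor}. Suppose that, for all small $\varepsilon>0$,
\begin{equation}\label{tail}
\sup\{|\varphi(\theta/b)|:N^\varepsilon\le|\theta|\le bN^{-\varepsilon}\}=O(N^{-1+2\varepsilon}).
\end{equation}
Let $r_N\to0$ with $r_N\ge N^c(\eta_N+(\eta'_N)^2+1/b)$. Let $T_N$ be random variables whose characteristic functions satisfy $|\chi_N(\theta)|\le C_l(1+|\theta|)^{-l}$ for all $l$ and $|\theta|\le cb$. Assume that, for $|\theta|\le N^c$ and $u=\theta/b$,
\[\varphi_W(u)e^{\lambda(u)}(1+J(u))=\chi_N(\theta)\big(1+r_Ng_N(\theta)\big),\qquad g_N(\theta)=\theta\,\Os(1).\]
Then the Kolmogorov distance between $S_N/b$ and $T_N$ is $O(r_N)$. If in addition $\chi_Ng_N\to\psi$ pointwise, where $\psi\in C^1$ and $\psi'\in L^2$, then uniformly in $x$
\[\PP[S_N/b\le x]=\PP[T_N\le x]+r_N\I[\psi](x)+o(r_N).\]
\end{lemma}
\begin{proof}
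We prove the second claim. The functions $\chi_Ng_N$ (on $|\theta|\le N^c$) and $\psi$ are bounded by $C_l|\theta|(1+|\theta|)^{-l}$. So $\I[\psi]$ vanishes at $\pm\infty$ and has a bounded derivative. This derivative is integrable since $\psi,\psi'\in L^2$, and its Fourier transform is $\psi$. Esseen's smoothing and concentration inequalities \cite[Chapter V, Theorem 1, and Chapter III, Lemma 3]{Pe} bound the remainder, for any $\Theta>0$, by
\[C\int_{-\Theta}^{\Theta}\frac{|\varphi(\theta/b)-\chi_N(\theta)-r_N\psi(\theta)|}{|\theta|}\,d\theta+\frac C\Theta\Big(\int_{-\Theta}^\Theta|\chi_N|+r_N\sup|\I[\psi]'|\Big).\]
Take $\Theta=bN^{-\varepsilon}$. The second term is $O(N^\varepsilon/b)$. The range $|\theta|>N^\varepsilon$ contributes $O(N^{-1+2\varepsilon}\log N)$ to the first. By Lemma \ref{factor}, the range $|\theta|\le N^\varepsilon$ contributes at most
\[CN^{C\varepsilon}\big(\eta_N+(\eta'_N)^2\big)+Cr_N\int_{|\theta|\le N^\varepsilon}\frac{|\chi_Ng_N-\psi|}{|\theta|}\,d\theta.\]
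The last integral tends to zero by dominated convergence. For small $\varepsilon$ all terms are $o(r_N)$. For the first claim, use the same estimates with $\psi$ replaced by $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We may assume $\rho<2d$. Take $p=4$, $b=N^{2d}$, $r_N=N^{1-4d}$ and $T_N=U$. Then $\eta_N\asymp N^{-2d}$ and $\eta'_N=r_N$, and (\ref{tail}) holds by Lemma \ref{high}.

We have $|\Lambda(z)|\le\kappa_4z^2/2$. As $z\to0$, we have $\Lambda(z)/z^2\to-\kappa_4/2$ and $\Upsilon(z)/z\to i\kappa_3$. Lemma \ref{kernel}(iii) therefore gives
\[\lambda(u)/r_N\to-\frac{\theta^2}2\kappa_4\int_0^1G^2,\qquad\|m-iu\kappa_3G^{[N]}\|_2=o(|u|N^{1/2}).\]
By (\ref{res}) and $\|kR\|\le CN^{2d}$, the ratio $J(u)/r_N$ converges to the second summand of $\psi_0$. By Lemma \ref{gauss}, $(\log\varphi_W(u)-\log\varphi_U(\theta))/r_N\to-\Delta_0\theta^2/2$. All three ratios are $\theta\,\Os(1)$. Hence Lemma \ref{invert} applies with $\psi=\psi_0\varphi_U$. The last assertion follows from the Taylor expansion of $\psi_0$ at $0$.
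\end{proof}

\section{Expansions for regularly varying tails}
We now assume that $\nu(|x|>y)$ is regularly varying with index $-\alpha$, where $\alpha\in(2,4)$, and that
\[\varsigma:=\lim_{y\to\infty}\frac{\nu(x>y)-\nu(x<-y)}{\nu(|x|>y)}\]
exists. Equivalently, $L_1$ is regularly varying with balanced tails, and then $\PP[|L_1|>y]\sim\nu(|x|>y)$; see \cite[Proposition 3.1]{HL}. Let $a_N$ be any sequence with $N\nu(|x|>a_N)\to1$. Put $\beta:=\alpha/2$, $\bar\nu(y):=\nu(x^2>y)$ and
\[\Lambda_*(z):=\int_0^\infty(e^{izy}-1-izy)\beta y^{-\beta-1}\,dy=-\Gamma(1-\beta)(-iz)^\beta.\]
Let $M$ be the $\beta$-stable L\'evy process with $\E[e^{izM_1}]=e^{\Lambda_*(z)}$. Define $Z_h:=\int_0^1G_h\,dM$ and $Z:=\sum_hw_hZ_h$. Then $\E[e^{i\theta Z}]=e^{\ell(\theta)}$ with $\ell(\theta):=\int_0^1\Lambda_*(\theta G(s))\,ds$.

For $\alpha<3$ put $\Upsilon_*(z):=\varsigma\alpha\int_0^\infty(e^{izx^2}-1)x^{-\alpha}\,dx$, and for $\alpha\ge3$ put $\Upsilon_*:=0$. Let
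\begin{align*}
\psi_1(\theta)&:=-\frac{\theta}{2d(1-2d)}\int_0^1\Lambda_*'(\theta G(s))\,ds,\\
\psi_2(\theta)&:=\frac{i\theta}{d^2(2d+1)}\Big(\int_0^1\Upsilon_*(\theta G(s))\,ds\Big)^2.
\end{align*}
Under regular variation alone, even sums of i.i.d.\ variables can approach a stable law very slowly. We therefore first compare $S_N/a_N^2$ with
\[T_N:=a_N^{-2}\Big(\sum_{0<s\le N}G(-s)(L_s-L_{s-})^2-N\tilde\gamma(0)\int x^2\,\nu(dx)\Big),\]
which is a normalised sum of $N$ centred i.i.d.\ variables.

\begin{theorem}\label{T2}
Under these assumptions the following statements hold. The expansions are uniform in $x\in\R$.
\begin{enumerate}
\item[(a)] Let $d>1/\alpha$ and let (\ref{C}) hold for some $\rho>\alpha d-1$. Then, with $r_N:=N\nu(|x|>N^d)$,
\[\PP[N^{-2d}S_N\le x]=\PP[U\le x]+r_N\,\I[\ell\varphi_U](x)+o(r_N).\]
The Kolmogorov distance has the exact order $r_N$ unless $G=0$ a.e.
\item[(b)] Let $d<1/\alpha$ and suppose that $G$ is not zero a.e. Then, with $r_N:=N^{2d-1}+v_N/a_N^4$,
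\begin{align*}
\PP[a_N^{-2}S_N\le x]=\PP[T_N\le x]&+N^{2d-1}\,\I[(\psi_1+\psi_2)e^\ell](x)\\
&+\frac{V_N}{2a_N^4}\,\frac{d^2}{dx^2}\PP[Z\le x]+o(r_N).
\end{align*}
The Kolmogorov distance between $a_N^{-2}S_N$ and $T_N$ has the exact order $r_N$.
\item[(c)] In (b), suppose also that $a_N=(C_0N)^{1/\alpha}$ and, as $y\to\infty$,
\begin{equation}\label{power}
\nu(|x|>y)=C_0y^{-\alpha}+O(y^{-\alpha'})\quad\text{for some }C_0>0,\ \alpha'>4.
\end{equation}
Put $\kappa:=2\int_0^\infty y(\bar\nu(y)-C_0y^{-\beta})\,dy$. Then the expansion in (b) holds with $Z$ in place of $T_N$ and $V_N+\kappa N\int_0^1G^2$ in place of $V_N$. The Kolmogorov distance between $a_N^{-2}S_N$ and $Z$ has the exact order $r_N$, except possibly if $d<\frac14$ and $2\sum_{j\in\mathbb Z}\tilde\gamma(j)^2+\kappa\int_0^1G^2=0$.
\item[(d)] Let $d\in(0,\frac12)$ be arbitrary. Along every subsequence on which $a_N^2/(a_N^2+N^{2d})$ has a limit $t$,
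\[\frac N{a_N^2+N^{2d}}\big(\hat\gamma_N(h)-\gamma(h)\big)_{h=0}^H\stackrel{d}{\to}\big(tZ_h+(1-t)U\big)_{h=0}^H,\]
where $U$ and $M$ are independent. (For $d<1/\alpha$ we have $t=1$, and $U$ does not occur.)
\end{enumerate}
\end{theorem}

\begin{remark}
For $d\ne1/\alpha$, part (d) is Theorem 3.1 of \cite{Sp}, freed from the assumptions of symmetry, of a vanishing Gaussian part and of approximability of $G_h$ by step kernels. For $d=1/\alpha$ it answers the question in Remark 3.3 of \cite{Sp}.
\end{remark}

\begin{remark}
The correction in (a) comes from a single jump of size about $N^d$. In (b), $\psi_1$ accounts for the part of the response to a large jump that falls after time $N$. The term $\psi_2$ accounts for the interaction of two large jumps. It is proportional to $\varsigma^2$, so an asymmetry of the tails, which the limit law does not detect, enters the second term.
\end{remark}

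Two more lemmas are needed for the proof. Put $\lambda_0(u):=N\int_0^1\Lambda(uG(s))\,ds$, so that $\E[e^{i\theta T_N}]=\exp\lambda_0(\theta/a_N^2)$.

\begin{lemma}\label{rv}
Let $b=b_N\to\infty$ and $u=\theta/b$. Then
\[\frac{\lambda_0(u)}{N\bar\nu(b)}\to\ell(\theta)\ \text{ locally uniformly},\qquad\frac{\lambda(u)-\lambda_0(u)}{N^{2d}\bar\nu(b)}\to\psi_1(\theta).\]
If $\alpha<3$ and $N^{2d}=o(b)$, then also $J(u)/(N^{1+2d}\bar\nu(b)^2)\to\psi_2(\theta)$. Each of the three ratios is $\theta\,\Os(1)$.
\end{lemma}
\begin{proof}
The measures $\nu_b:=\nu(\sqrt b\,\cdot)/\bar\nu(b)$ converge vaguely on $\R\setminus\{0\}$ to the measure with density $\frac\alpha2(1+\varsigma\operatorname{sgn}x)|x|^{-\alpha-1}$. By Karamata's theorem \cite{Bi}, $\int\min(|x|^{\alpha-\varepsilon},|x|^{\alpha+\varepsilon})\,\nu_b(dx)$ stays bounded for small $\varepsilon>0$. The functions $\Lambda$ and $\Upsilon$ formed with $\nu_b$ are
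\[\Lambda_b(z):=\frac{\Lambda(z/b)}{\bar\nu(b)},\qquad\Upsilon_b(z):=\frac{\Upsilon(z/b)}{\sqrt b\,\bar\nu(b)}.\]
It follows that $\Lambda_b'(z)=i\int x^2(e^{izx^2}-1)\,\nu_b(dx)\to\Lambda_*'(z)$ locally uniformly, and that $|\Lambda_b'(z)|\le C(|z|^\varepsilon+|z|)$ for small $\varepsilon>0$. If $\alpha<3$, we get in the same way $\Upsilon_b\to\Upsilon_*$ locally uniformly and $|\Upsilon_b(z)|\le C(|z|^{1/2}+|z|)$. This proves the first limit. Together with $\|q-G^{[N]}\|_1\le CN^{2d}$ and $\|kR\|\le CN^{2d}$, it also proves the three bounds.

By Lemma \ref{kernel}(iii),
\[\frac{\lambda(u)-\lambda_0(u)}{\bar\nu(b)}=\int_0^N\big[\Lambda_b(\theta G-\theta\bar q)-\Lambda_b(\theta G)\big](x)\,dx+\int_{-\infty}^0\Lambda_b(\theta q(s))\,ds.\]
The first integrand equals $-\theta\bar q(x)(\Lambda_*'(\theta G(x))+o(1))$ as $x,N\to\infty$. Since $G$ is periodic, the first integral is $N^{2d}(\psi_1(\theta)+o(1))$. For fixed $\theta$, the second is at most $C\int_{-\infty}^0|q|^{1+\varepsilon}$. This is $o(N^{2d})$, because $\int_{-\infty}^0|q|\le CN^{2d}$ and $q(s)\to0$ uniformly in $N$ as $s\to-\infty$.

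Finally, let $\alpha<3$ and $g:=\Upsilon_*(\theta G)$. By Lemma \ref{kernel}(iii), $\|\Upsilon_b(\theta q)-g^{[N]}\|_2=o(N^{1/2})$. Also $\|R-I\|\le C|u|N^{2d}\to0$. Hence
\[J(u)=i\theta\,\bar\nu(b)^2\big(\langle g^{[N]},kg^{[N]}\rangle+o(N^{1+2d})\big).\]
By Lemma \ref{kernel}(iv), $N^{-1-2d}\langle g^{[N]},kg^{[N]}\rangle\to(\int_0^1g)^2\langle e_d,e_d\rangle$, and $\langle e_d,e_d\rangle=1/(d^2(2d+1))$.
\end{proof}

In the stable case $a_N^2$ is much larger than $v_N^{1/2}$, so Lemma \ref{high} leaves a gap in (\ref{tail}). The next lemma closes it.

\begin{lemma}\label{middle}
Let $d<1/\alpha$ and suppose that $G$ is not zero a.e. For small $\varepsilon>0$ we have $\varphi(u)=O(N^{-1+2\varepsilon})$, uniformly in $N^\varepsilon a_N^{-2}\le|u|\le N^\varepsilon v_N^{-1/2}$.
\end{lemma}
\begin{proof}
1. Fix $C_1$ with $|q|\le C_1$, and let $j_1$ be the largest integer with $C_1|u|4^{j_1}\le\frac12$. Then $j_1\asymp\log N$. Put $\mathcal A_j:=\{2^{j-1}<|x|\le2^j\}$. By regular variation and Potter's bounds \cite[Theorem 1.5.6]{Bi}, there is a fixed $j_0$ such that
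\[N\nu(\mathcal A_j)\ge cN\bar\nu(4^{j_1})\ge cN^\varepsilon\qquad\text{for }j_0\le j\le j_1.\]
Hence
\[\nu_0:=\frac{(\log N)^2}N\sum_{j=j_0}^{j_1}\frac{\nu(\,\cdot\cap\mathcal A_j)}{\nu(\mathcal A_j)}\le\nu.\]
By thinning, we split off from the jumps of $L$ a Poisson process $\{(s_i,x_i)\}$ on $[0,N]\times\R$ with intensity $ds\,\nu_0(dx)$. Its mean number of points is $O((\log N)^3)$. We have $X=X'+\sum_ix_i\ff(s_i)$, where $X'$ is independent of these points. With $Y'_s:=\ff(s)^TAX'$, the phase $uS_N$ is the sum of a function of $X'$ and of $\sum_i\vartheta(s_i,x_i)+V$, where
\[\vartheta(s,x):=2uY'_sx+uq(s)x^2,\qquad V:=\sum_{i\ne i'}ux_ix_{i'}k(s_i,s_{i'}).\]

2. Let $\bar V$ be the sum of the moduli of the terms of $V$. Then $\bar V\le C\sum_{i\ne i'}(1+|s_i-s_{i'}|)^{2d-1}$. Fix an integer $l>1/(1-2d)$. Given the number of points, the $s_i$ are independent and uniform. Minkowski's inequality thus yields $\E[\bar V^l]\le C(\log N)^{6l}/N$.

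Each power $V^j$ is a finite sum of expressions $\sum^{\ne}g(z_1,\dots,z_r)$, where the sum runs over $r$-tuples of distinct points. The multivariate Mecke formula \cite[Theorem 4.4]{LP} gives
\[\E\Big[e^{i\sum\vartheta}\,{\sum}^{\ne}g\,\Big|\,X'\Big]=\E\big[e^{i\sum\vartheta}\,\big|\,X'\big]\int g(z_1,\dots,z_r)\,e^{i\vartheta(z_1)+\dots+i\vartheta(z_r)},\]
where the integral is taken with respect to the $r$-th power of the intensity. Hence $|\E[V^je^{i\sum\vartheta}\mid X']|\le\E[\bar V^j]\,|\E[e^{i\sum\vartheta}\mid X']|$. Expanding $e^{iV}$ up to order $l-1$, we obtain
\begin{equation}\label{mecke}
|\varphi(u)|\le C\,\E\exp\Big(-\int_0^N\!\!\int(1-\cos\vartheta(s,x))\,\nu_0(dx)\,ds\Big)+\frac{C(\log N)^{6l}}N.
\end{equation}

3. By Lemma \ref{kernel}(iii), there is $c_1>0$ such that $|q|\ge c_1$ on a subset of $[0,N]$ of measure at least $2c_1N$. Next, $\Var Y'_s\le\Var Y_s\le Cv_N/N$ and
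\[|u\,\E Y'_s|=\Big|u\int_0^N\!\!\int x\,k(s,r)\,\nu_0(dx)\,dr\Big|\le C(\log N)^3N^{2d-1}\to0.\]
Chebyshev's inequality gives $\PP[|2uY'_s|>2^{-j_0-6}]\le CN^{-1+2\varepsilon}$. Integrate over $s$ and apply Markov's inequality. Outside an event of probability $O(N^{-1+2\varepsilon})$, the set of $s\in[0,N]$ with
\[|q(s)|\ge c_1\quad\text{and}\quad|2uY'_s|\le2^{-j_0-6}\]
then has measure at least $c_1N$.

Fix such an $s$. Let $j\le j_1$ be maximal with $\xi_1:=|2uY'_s|2^j\le\frac12$, and put $\xi_2:=|uq(s)|4^j\le\frac12$. Then $j\ge j_0+5$. If $j<j_1$ we have $\xi_1>\frac14$, and if $j=j_1$ we have $\xi_2\ge c_1/(8C_1)$. So $\max(\xi_1,\xi_2)\ge c$. If $\xi_1\le\xi_2/8$, then $\xi_2/8\le|\vartheta(s,\cdot)|\le1$ on $\mathcal A_j$. Otherwise $\xi_1/128\le|\vartheta(s,\cdot)|\le1$ on $\mathcal A_{j-5}$. In both cases
\[\int(1-\cos\vartheta(s,x))\,\nu_0(dx)\ge c(\log N)^2/N.\]
So the expectation in (\ref{mecke}) is at most $e^{-c(\log N)^2}+O(N^{-1+2\varepsilon})$.
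\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We take $p<\alpha$ close to $\alpha$. Each choice of $b$ below satisfies $\max(a_N^2,N^{2d})\le b\le N$. Since $4/\alpha>1$ and $2(\alpha-1)/\alpha>1$, the conditions of Lemma \ref{factor} hold, and even $Nb^{1-p'}\to0$.

(a) Take $b=N^{2d}$ and assume without loss of generality that $\rho<4d-1$. The sequence $r_N=N\bar\nu(b)$ is regularly varying with index $1-\alpha d$. Each of
\[\eta_N\asymp N^{2d-pd},\qquad\eta'_N=N^{1+2d-2dp'},\qquad N^{-2d},\qquad N^{-\rho}\]
is $O(N^{-c}r_N)$. For $\eta_N'$ this uses $\alpha>2$ if $\alpha\le3$, and $\alpha<4$ if $\alpha>3$. By Lemmas \ref{factor} and \ref{gauss}, both $J(u)$ and $\log\varphi_W(u)-\log\varphi_U(\theta)$ are $\theta\,\Os(N^{-c}r_N)$. By Lemma \ref{rv}, $\lambda(u)/r_N$ is $\theta\,\Os(1)$ and tends to $\ell(\theta)$. Lemma \ref{high} gives (\ref{tail}). Now apply Lemma \ref{invert} with $\chi_N=\varphi_U$. Unless $G=0$ a.e., we have $\operatorname{Re}\ell(\theta)<0$ for $\theta\ne0$, so the order is exact.

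(b) Take $b=a_N^2$, $\delta^2=v_N/b^2$ and $\chi_N(\theta)=e^{\lambda_0(\theta/b)}$. Then $\chi_N\to e^\ell$. For small $z\ne0$,
\[-\operatorname{Re}\Lambda(z)\ge c\,\nu(1<|z|x^2\le2)\ge c\,\bar\nu(1/|z|).\]
As $\beta>1$, Potter's bounds give $|\chi_N(\theta)|\le e^{-c|\theta|}$ for $1\le|\theta|\le cb$. Lemmas \ref{high} and \ref{middle} give (\ref{tail}). Both $\eta_N=\delta^2b^{1-p/2}$ and $1/b\le\delta^2b/N$ are $O(N^{-c}r_N)$.

If $\alpha<3$, the index of regular variation of $\eta'_N$ is close to $2d-1$. Hence $(\eta_N')^2=O(N^{-c}r_N)$, and $J$ is given by Lemma \ref{rv}. If $\alpha\ge3$, we use $v_N\ge N^{1/2+2d}$ to get
\[\eta'_N/\delta^2\le N^{1/2}b^{2-p'}=O(N^{-c}),\]
so that $J=\theta\,\Os(N^{-c}r_N)$. In both cases $\lambda-\lambda_0$ is given by Lemma \ref{rv}. Finally, $\sum|\lambda_j|^3\le V_N^{3/2}$ implies
\[\log\varphi_W(u)=-\theta^2V_N/(2b^2)+O(|\theta|^3\delta^3).\]

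Every subsequence has a further subsequence along which $V_N/(b^2r_N)\to t_1$ and $N^{2d-1}/r_N\to t_2$, and then $t_1+t_2>0$. Along it, Lemma \ref{invert} applies with
\[\psi=\big(-t_1\theta^2/2+t_2(\psi_1+\psi_2)\big)e^\ell.\]
This proves the expansion, since $\I[-\theta^2e^\ell]$ is the second derivative of the distribution function of $Z$.

On $\theta>0$, the functions $\psi_1$ and $\psi_2$ are multiples of $\theta^\beta$ and $\theta^\alpha$, where $\beta<2<\alpha$. Moreover $\psi_1\ne0$, because $\operatorname{Im}\Lambda_*'(z)<0$ for all $z\ne0$. Hence $\psi\ne0$ whenever $(t_1,t_2)\ne(0,0)$, and the order $r_N$ is exact.

(c) By Fubini's theorem,
\[\Lambda(z)-C_0\Lambda_*(z)=iz\int_0^\infty(e^{izy}-1)\big(\bar\nu(y)-C_0y^{-\beta}\big)\,dy.\]
By (\ref{power}), the integral defining $\kappa$ converges absolutely. So the right side is $O(z^2)$, and it equals $-(\kappa+o(1))z^2/2$ as $z\to0$. Since $b^\beta=C_0N$, the ratio $(\lambda_0(u)-\ell(\theta))/(Nb^{-2})$ is $O(\theta^2)$ and tends to $-\frac12\kappa\theta^2\int_0^1G^2$. Repeat the proof of (b) with $\chi_N=e^\ell$. Outside the excluded case, $|V_N+\kappa N\int_0^1G^2|\asymp v_N$ by Lemma \ref{kernel}(ii), so again $(t_1,t_2)\neq(0,0)$.

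(d) Take $b=a_N^2+N^{2d}$. Then $\eta_N\to0$ and $\eta'_N\le Nb^{1-p'}\to0$. Lemma \ref{rv}, applied with the norming $a_N^2$, gives $\lambda(\theta/b)\to\ell(t\theta)$. If $d>\frac14$, Lemma \ref{gauss} gives $\varphi_W(\theta/b)\to\varphi_U((1-t)\theta)$. If $d\le\frac14$, then $V_N=o(b^2)$ and $\varphi_W(\theta/b)\to1$. By Lemma \ref{factor}, $S_N/b$ converges in law to $tZ+(1-t)U$ with independent summands.

This holds for all weights with sum $1$. So the vectors in (d) are tight, and their characteristic functions converge to the claimed limit at all points whose coordinates have a non-zero sum. These points are dense, which identifies the limit.
\end{proof}

\section{Remarks}
\begin{remark}
Let $f=g*t_+^{d-1}$, where $g$ is bounded, vanishes on $(-\infty,0)$, decays exponentially and has integral $1$. Up to scaling, this covers fractional L\'evy noise, for which $g=1_{[0,1]}$, and the FICARMA processes of \cite[Section 4]{Sp}, for which $g$ is a CARMA kernel with non-zero integral. Here
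\[\gamma(j)=B_d\iint g(r)g(s)\,|j+r-s|^{2d-1}\,dr\,ds=B_dj^{2d-1}(1+O(1/j)).\]
So (\ref{C}) holds with $\rho=1$, which is enough for all our results.
\end{remark}

\begin{remark}
A lower bound on $\rho$ is needed in the Rosenblatt cases. Suppose that
\[\gamma(j)=B_dj^{2d-1}\big(1+(c_*+o(1))j^{-\rho}\big),\qquad c_*\ne0,\]
where $0<\rho<4d-1$ in the setting of Theorem \ref{T1}, or $0<\rho<\alpha d-1$ in that of Theorem \ref{T2}(a). Then the Kolmogorov distance between $N^{-2d}S_N$ and $U$ has the exact order $N^{-\rho}$.

Indeed, the upper bound follows as before from Lemma \ref{invert}, now with $r_N=N^{-\rho}$. By Lemma \ref{kernel}(ii), $N^\rho(N^{-4d}V_N-\Var U)$ has a limit $c'\ne0$. Lemmas \ref{factor} and \ref{gauss} then give
\[N^\rho\big(\varphi(\theta N^{-2d})-\varphi_U(\theta)\big)=-c'\theta^2/2+O(|\theta|^3)+o(1)\]
uniformly in $|\theta|\le1$. Integrate this against a smooth probability density $g$ supported close enough to $0$. The result stays away from zero. On the other hand, it is at most $N^\rho\|\hat g'\|_1$ times the Kolmogorov distance. For example, the autocovariance for $f(t)=t^{d-1}1_{(1,\infty)}(t)$ has the displayed form with $\rho=d$.
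\end{remark}

\begin{remark}
Let $d=1/\alpha$, and assume (\ref{power}) and (\ref{C}) with $\rho>4d-1$. Take $b=N^{2d}$. The proofs above give
\[\log\varphi_W(u)+\lambda(u)=\log\varphi_U(\theta)+C_0\ell(\theta)+\theta\,\Os(N^{2d-1}+N^{1-4d}).\]
For any $\varepsilon>0$ and $p$ close to $\alpha$, both $\eta_N$ and $\eta_N'$ are $O(N^{2d-1+\varepsilon/2}+N^{1-4d})$. By Lemmas \ref{high} and \ref{invert}, the Kolmogorov distance between $N^{-2d}S_N$ and $U+C_0^{2/\alpha}Z$ is $O(N^{-\min(1-2d,4d-1)+\varepsilon})$. We have not determined the exact order on this boundary.
\end{remark}

\begin{remark}
For $d=\frac14$ and finite fourth moments, only Brownian noise is treated in \cite[Remark 4.2]{Sp}. For general $L$, apply Lemma \ref{factor} with $p=4$ and $b=(N\log N)^{1/2}$. Then $\eta_N$, $\eta'_N$, $\lambda(\theta/b)$ and $\|k\|/b$ tend to zero, and $V_N/b^2\to4B_{1/4}^2$. Hence $S_N/b$ is asymptotically normal with mean $0$ and variance $4B_{1/4}^2$ whenever $\E[L_1^4]<\infty$.
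\end{remark}

\begin{thebibliography}{99}
\bibitem{ALO} V. Anh, N. Leonenko, A. Olenko, On the rate of convergence to Rosenblatt-type distribution, arXiv:1412.6860.
\bibitem{ALOV} V. Anh, N. Leonenko, A. Olenko, V. Vaskovych, On rate of convergence in non-central limit theorems, arXiv:1703.05900.
\bibitem{Ap} D. Applebaum, \textsl{L\'evy Processes and Stochastic Calculus}, 2nd edition, Cambridge University Press, 2009.
\bibitem{BGT} S. Bai, M. S. Ginovyan, M. S. Taqqu, Limit theorems for quadratic forms of L\'evy-driven continuous-time linear processes, Stochastic Process. Appl. \textbf{126}, 1036--1065, 2016.
\bibitem{BG} V. Bentkus, F. G\"otze, Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces, Probab. Theory Related Fields \textbf{109}, 367--416, 1997.
\bibitem{Bi} N. H. Bingham, C. M. Goldie, J. L. Teugels, \textsl{Regular Variation}, Cambridge University Press, 1987.
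\bibitem{BN} J.-C. Breton, I. Nourdin, Error bounds on the non-normal approximation of Hermite power variations of fractional Brownian motion, arXiv:0804.2528.
\bibitem{Dr} M. Drapatz, Limit theorems for the sample mean and sample autocovariances of continuous time moving averages driven by heavy-tailed L\'evy noise, ALEA \textbf{14}, 403--426, 2017.
\bibitem{Go} F. G\"otze, Asymptotic expansions for bivariate von Mises functionals, Z. Wahrsch. Verw. Gebiete \textbf{50}, 333--355, 1979.
\bibitem{HK} L. Horv\'ath, P. Kokoszka, Sample autocovariances of long-memory time series, Bernoulli \textbf{14}, 405--418, 2008.
\bibitem{HPS} C. Houdr\'e, V. P\'erez-Abreu, D. Surgailis, Interpolation, correlation identities, and inequalities for infinitely divisible variables, J. Fourier Anal. Appl. \textbf{4}, 651--668, 1998.
\bibitem{HL} H. Hult, F. Lindskog, On regular variation for infinitely divisible random vectors and additive processes, Adv. Appl. Probab. \textbf{38}, 134--148, 2006.
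\bibitem{LP} G. Last, M. Penrose, \textsl{Lectures on the Poisson Process}, Cambridge University Press, 2017.
\bibitem{NP} M. S. Nielsen, J. Pedersen, Limit theorems for quadratic forms and related quantities of discretely sampled continuous-time moving averages, ESAIM Probab. Stat. \textbf{23}, 803--822, 2019.
\bibitem{Pe} V. V. Petrov, \textsl{Sums of Independent Random Variables}, Springer, 1975.
\bibitem{Sp} F. Spangenberg, Limit theorems for the sample autocovariance of a continuous-time moving average process with long memory, arXiv:1502.04851.
\bibitem{Zi} R. Zintout, Total variation distance between two double Wiener--It\^o integrals, arXiv:1302.1171.
\end{thebibliography}
\end{document}
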